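\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of the Asymptotic Accuracy\\
of Latent-Variable Estimation\\
in Bayesian Semi-Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Semi-supervised learning infers missing labels from a sample in which only some of the labels are observed.
For the Bayes method, Yamazaki obtained the leading term of the Kullback--Leibler error of this inference
in a discriminative, a hybrid, and a generative model.
The derivation applies saddle-point approximations around maximum-likelihood estimators, one model at a time.
The present paper gives one short, self-contained proof for all three models.
We multiply the likelihood ratio by a weight that does not depend on the parameter.
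Its expectation then decays exponentially, and dominated convergence replaces the saddle-point approximation.
The proof needs no estimator, no second derivative of the model, and no uniform control of a remainder.
The regularity conditions left implicit in the original derivation are stated and used in a weak form.
\\
{\it keywords:} Semi-supervised learning, Free energy, Dominated convergence
\end{abstract}

\section{Introduction}
In a hierarchical model such as the Gaussian mixture, each observation has a latent variable (LV),
which records the component that produced it.
In semi-supervised learning, some of these labels are known and the others are to be estimated.
The Bayes method integrates out the parameter and returns a joint distribution of the unknown labels.
The divergence of this distribution from the true one is a natural measure of accuracy.

\citet{Yamazaki14} introduced this measure for unsupervised learning,
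and \citet{Yamazaki13} derived its asymptotic form for three semi-supervised models.
The error is a difference of two free energies, that is, of expected negative log marginal likelihood ratios.
Five free energies appear in that derivation.
Each is evaluated from a maximum-likelihood estimator, two Taylor expansions,
a saddle-point approximation, and the limiting second moment of the estimator.
The remainders occur inside expectations, and no bounds on them are given.

Such bounds are the main difficulty.
For i.i.d.\ data, \citet{Clarke90} proved the expansion of the free energy
by controlling the Hessian on a neighborhood of the true parameter
and estimating the exceptional events on which the approximation fails.
\citet{Eguchi18} treated quasi-likelihoods under moment conditions of all orders,
and \citet{Zhu20} studied the semi-supervised free energy under exponential moment conditions.
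An argument from Jensen's inequality is short and extends to dependent data \citep{Clarke90,Lattimore14},
but it gives only an upper bound, whose constant term is not sharp.
It therefore does not determine the difference of two free energies.

The present paper proves the theorem of \citet{Yamazaki13} without using any of these expansions.
There are two simplifications:
\begin{enumerate}
\item Grouping the data into blocks turns all the free energies into instances of one i.i.d.\ formula.
\item That formula is proved with one weight.
The weight justifies integrating a pointwise limit over the whole parameter space,
and it also gives the upper bound needed to take expectations.
\end{enumerate}

Sections \ref{sec:data} and \ref{sec:bayes} recall the data, the models, and the error function.
Section \ref{sec:analysis} states the conditions and the results.
Section \ref{sec:dis} relates the conditions to the original ones and identifies the ideas taken from earlier work.
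The proofs are collected in the appendix.

\section{Data and Model}
\label{sec:data}
Let $(x_1,y_1),\dots,(x_n,y_n)$ be drawn independently from $q(x,y)=q(y|x)q(x)$,
where $x\in\mathbb{R}^M$ and $y\in\{1,\dots,K\}$.
We write $X^n$ and $Y^n$ for the two sequences.
As in \citet{Yamazaki13}, a ratio $0<\alpha<1$ is fixed,
and $n$ runs through the values for which $\alpha n$ is an integer.
The labels are divided into
\begin{align*}
Y_1=\{y_1,\dots,y_{\alpha n}\},\qquad Y_2=\{y_{\alpha n+1},\dots,y_n\}.
\end{align*}
We observe $D=\{X^n,Y_1\}$ and estimate $Y_2$.

A generative model $p(x,y|w)$ has the marginal density $p(x|w)$ and the classifier $p(y|x,w)$.
A discriminative model specifies only a classifier $p(y|x,\bar w)$, with its own parameter $\bar w$.
The parameter sets are subsets of Euclidean spaces and need not be compact.
All densities are jointly measurable in the data and the parameter.

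\begin{example}[Gaussian mixture]
\label{ex:gm}
The running example of \citet{Yamazaki13} is $p(x,y|w)=a_y\mathcal{N}(x|b_y,\sigma)$ for $y=1,2$,
with $a_2=1-a_1$, a known variance, and $w=(a_1,b_1,b_2)\in[0,1]\times\mathbb{R}^2$.
We take $0<a_1^*<1$ and $b_1^*\ne b_2^*$ at the true parameter.
The classifier has the form $p(1|x,\bar w)=1/(1+e^{c_1x+c_2})$,
where $\bar w=(c_1,c_2)$ and $c_1$ is proportional to $b_2-b_1$.
\end{example}

\section{The Bayes Estimation and Its Error Function}
\label{sec:bayes}
Each model assigns a density $g_1$ to the labeled points and a density $g_2$ to the other points:
\begin{description}
\item[(Model 1)] $g_1=g_2=q(x)p(y|x,\bar w)$;
\item[(Model 2)] $g_1=q(x)p(y|x,w)$ and $g_2=p(x,y|w)$;
\item[(Model 3)] $g_1=g_2=p(x,y|w)$.
\end{description}
These are the discriminative, hybrid, and generative models.
In statements common to all three, $w$ stands for $\bar w$ in Model 1.
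The likelihood functions are
\begin{align*}
L(w,X^n,Y^n)&=\prod_{i=1}^{\alpha n}g_1(x_i,y_i|w)\prod_{i=\alpha n+1}^{n}g_2(x_i,y_i|w),\\
L(w,D)&=\sum_{Y_2}L(w,X^n,Y^n).
\end{align*}
For a prior density $\varphi$, the Bayes LV estimation is
\begin{align}
p(Y_2|D)=\frac{\int L(w,X^n,Y^n)\varphi(w)dw}{\int L(w,D)\varphi(w)dw}.\label{eq:bayes}
\end{align}
The factors $q(x_i)$, which the original definition omits, cancel in Eq.~\ref{eq:bayes}.
We include them so that each likelihood is a probability density of the data.
Let $E_w$ denote expectation under this density, and let $E$ and $P$ refer to the true distribution.

With $q(Y_2|D)=\prod_{i>\alpha n}q(y_i|x_i)$, the error per unknown label is
\begin{align*}
D(n)=\frac{1}{(1-\alpha)n}E\bigg[\ln\frac{q(Y_2|D)}{p(Y_2|D)}\bigg].
\end{align*}
We denote its value in Model $i$ by $D_i(n)$.

\section{Asymptotic Forms of the Error Function}
\label{sec:analysis}
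For a family of densities $f(z|w)$ with true parameter $w^*$,
the score is $s(z)=\partial\ln f(z|w^*)/\partial w$ and the Fisher information matrix is $E[ss^\top]$.
Let $I_{y|x}$, $I$, $I_{xy}$, and $I_x$ be the Fisher information matrices of
\begin{align}
q(x)p(y|x,\bar w),\quad q(x)p(y|x,w),\quad p(x,y|w),\quad p(x|w),\label{eq:four}
\end{align}
in this order.
The third score is the sum of the second and the fourth, and the second has mean zero given $x$.
Hence $I_{xy}=I+I_x$.

The hypotheses of \citet{Yamazaki13} are the following. We need them only at the true parameter.
\begin{description}
\item[(A1)] $q(y|x)=p(y|x,\bar w^*)$ for some $\bar w^*$, and $I_{y|x}$ is positive definite.
\item[(A2)] $q(x,y)=p(x,y|w^*)$ for some $w^*$, and $I_{xy}$ and $I_x$ are positive definite.
\end{description}
That paper also works in the usual regular setting without formalizing it:
it expands the log likelihood, evaluates $\ln\varphi(w^*)$,
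and regards the model as identifiable, so that distant parameters can be ignored.
We give these three conventions the following precise meaning.
\begin{description}
\item[(B1)] (Smoothness) Each family $f$ in Eq.~\ref{eq:four} is differentiable in quadratic mean:
\begin{align*}
\Big\|\sqrt{f(\cdot|w^*+h)}-\big(1+\tfrac12h^\top s\big)\sqrt{f(\cdot|w^*)}\Big\|_{L^2}=o(|h|).
\end{align*}
\item[(B2)] (Prior) The true parameter is an interior point at which $\varphi$ is continuous and positive.
\item[(B3)] (Identifiability) For every $\varepsilon>0$,
there is a bounded vector-valued function $T$ of the observed data, for some fixed sample size, such that
\begin{align*}
\inf_{|w-w^*|\ge\varepsilon}\big|E_w[T]-E[T]\big|>0.
\end{align*}
\end{description}
Section \ref{sec:cond} derives (B1) and (B3) from the standard justifications of the original steps.
It also shows that the formulas below can fail if (A1) and (A2) are taken with no such conventions.

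The main result is Theorem 3 of \citet{Yamazaki13}.
\begin{theorem}
\label{th:main}
In the regular setting (B1)--(B3), the conditions (A1) and (A2) imply
\begin{align*}
D_1(n)&=\frac{\dim\bar w\,\ln(1/\alpha)}{2(1-\alpha)n}+o\bigg(\frac1n\bigg),\\
D_i(n)&=\frac{\ln\det K_i}{2(1-\alpha)n}+o\bigg(\frac1n\bigg)\qquad(i=2,3),
\end{align*}
where
\begin{align*}
K_2&=(I_{xy}-\alpha I_x)\big(\alpha I_{xy}+(1-2\alpha)I_x\big)^{-1},\\
K_3&=I_{xy}\big(\alpha I_{xy}+(1-\alpha)I_x\big)^{-1}.
\end{align*}
\end{theorem}

The appendix reduces the theorem to the next lemma and then proves the lemma from first principles.
Its formula is that of \citet{Clarke90}, here without conditions on second derivatives.
\begin{lemma}
\label{lem:free}
Let $z_1,\dots,z_m$ be drawn independently from $f(z|w^*)$.
Suppose that the family $f(z|w)$ and the prior have the properties in (B1)--(B3),
and that $J=E[ss^\top]$ is positive definite. Then
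\begin{align*}
F(m):=-E\bigg[\ln\int\prod_{i=1}^m\frac{f(z_i|w)}{f(z_i|w^*)}\varphi(w)dw\bigg]
=\frac12\ln\det\frac{mJ}{2\pi e}-\ln\varphi(w^*)+o(1).
\end{align*}
\end{lemma}

The ranking of the models, Theorem 4 of \citet{Yamazaki13}, follows from the monotonicity of one function.
As in that theorem, let Model 1 be the classifier of the generative model,
so that $\bar w$ is a differentiable function of $w$ near $w^*$.
\begin{theorem}
\label{th:comp}
Under the conditions of Theorem \ref{th:main}, if $I\ne0$, then
\begin{align*}
\lim_{n\to\infty}nD_3(n)<\lim_{n\to\infty}nD_2(n)<\lim_{n\to\infty}nD_1(n).
\end{align*}
\end{theorem}
The original argument takes the rank of $I$ to be $\dim\bar w$, which includes $I\ne0$.
Its hypothesis on the signs of the eigenvalues of $II_x^{-1}$ always holds, as the proof in the appendix shows.

\section{Discussions}
\label{sec:dis}
\subsection{On the Regularity Conditions}
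\label{sec:cond}
This subsection explains why (B1)--(B3) retain the scope of the original theorem.
It is not used in the proofs.

First, some conventions of this kind are unavoidable.
Add to the parameter set a remote region on which the model equals the true distribution,
and give that region prior mass $\theta<1$.
This changes neither (A1), (A2), nor the coefficients in Theorem \ref{th:main}.
However, every free energy now lies between $0$ and $\ln(1/\theta)$.
By Eq.~\ref{eq:diff} below, $(1-\alpha)nD(n)\le\ln(1/\theta)$,
which contradicts the formulas when $\theta$ is close to one.
A prior with an atom of mass $\theta$ at $w^*$ has the same effect.

Second, (B1) follows from the quadratic expansion behind the saddle-point approximation,
even if that expansion holds only on average.
Put $f_h=f(\cdot|w^*+h)$ and $r=\ln(f_h/f_0)$, and suppose that $-E[r]=\frac12h^\top Jh+o(|h|^2)$.
We have
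\begin{align*}
\big\|\sqrt{f_h}-\sqrt{f_0}\big\|_{L^2}^2=-E[r]-2E\big[e^{r/2}-1-r/2\big],
\end{align*}
where the last integrand is nonnegative.
Let $h\to0$ with $h/|h|\to v$.
By Fatou's lemma, the squared norm of $(\sqrt{f_h}-\sqrt{f_0})/|h|$ has upper limit at most $v^\top Jv/4$.
This is exactly the squared norm of $\frac12v^\top s\sqrt{f_0}$, its pointwise limit on $\{f_0>0\}$.
The convergence therefore holds in $L^2$, which gives (B1).
It is also sufficient that, near $w^*$, $\sqrt{f(z|w)}$ be continuously differentiable in $w$ for every $z$
and the Fisher information matrix be finite and continuous \citep[Lemma 7.6]{Vaart98}.
This covers Example \ref{ex:gm}.

Third, (B3) follows from the standard reason for ignoring distant parameters.
The consistency proof of \citet{Wald49} for the maximum-likelihood estimator shows that
$\sup_{|w-w^*|\ge\varepsilon}L(w,D)/L(w^*,D)$ tends to zero.
For (B3), it is enough that this supremum be below $1/2$ on an event of positive probability for one sample size.
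Indeed, the indicator $T$ of that event satisfies $E_w[T]\le E[T]/2$ whenever $|w-w^*|\ge\varepsilon$.

Another sufficient condition is the soundness of \citet{Clarke90}:
for a fixed sample size, weak convergence of the distribution of $D$ to the true one forces $w\to w^*$.
In this case, we take for $T$ the finitely many bounded continuous functions that define a small weak neighborhood.
Soundness holds when the parameter set is compact, the densities are continuous in $w$, and the true parameter is unique.
It also holds on the unbounded parameter sets of Example \ref{ex:gm}.
In Model 3, weak convergence gives $a_y\to a_y^*$ and then $b_y\to b_y^*$.
In Models 1 and 2, it gives $\bar w\to\bar w^*$,
since an unbounded sequence has a subsequence whose classifiers tend almost everywhere to a $\{0,1\}$-valued function.
In Model 2, the difference $b_2-b_1$ is then bounded, and tightness of $p(x|w)$ bounds $w$.
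Every limit point reproduces both $q(x)$ and $q(y|x)$, and thus equals $w^*$.

\subsection{Comparison with the Earlier Proofs}
The expression of the error as a difference of free energies is due to \citet{Yamazaki13,Yamazaki14}.
Several ingredients of the proof of Lemma \ref{lem:free} are classical.
Step 1 is Le Cam's pointwise expansion of the likelihood ratio, together with his contiguity argument
\citep[Chapters 6 and 7]{Vaart98}; we include its short proof.
Changing the measure under the prior integral goes back to \citet{Schwartz65}.
Bounded scores and groups of observations are used to construct tests
in the proof of the Bernstein--von Mises theorem \citep[Chapter 10]{Vaart98}.
The average over a small ball in Step 4 follows \citet[Section I.5]{Ibragimov81}.
The passage to expectations through uniform integrability also appears in \citet{Eguchi18}.

The simplification comes from replacing the tests by the strictly positive weight $e^{-|V|}$.
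A test discards an event.
This is harmless for convergence in probability,
but an expected logarithm then requires a separate estimate on the discarded event.
The weight discards nothing, and removing it changes the logarithm by $|V|$, whose second moment is at most one.
As a result, one inequality, Eq.~\ref{eq:dom}, does the work of posterior concentration,
uniform control of the Hessian, and the upper bounds on the exceptional events.
The existence, consistency, asymptotic normality, and moment convergence of the maximum-likelihood estimators
are not needed.

\section{Conclusion}
In all three models, the total error $(1-\alpha)nD(n)$ converges to half the logarithm
of the ratio of two Fisher determinants, those of the complete and the observed data.
We obtained this from a single free-energy formula for blocks of data,
and proved the formula by dominated convergence with a weight.
The argument requires only first-order smoothness at the true parameter.

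\section*{Appendix}
\subsection*{Proof of Theorem \ref{th:main}}
Write $\alpha=n_1/n_0$ in lowest terms.
Then $n=mn_0$, and the data can be grouped into $m$ i.i.d.\ blocks,
each with $n_1$ labeled and $n_0-n_1$ unlabeled points.
Fix a model, and let $f_c$ and $f_o$ be its densities for the complete and the observed data of one block.
Their products over the blocks are $L(w,X^n,Y^n)$ and $L(w,D)$.
Since $q(Y_2|D)=L(w^*,X^n,Y^n)/L(w^*,D)$, Eq.~\ref{eq:bayes} gives
\begin{align}
(1-\alpha)nD(n)=F_c(m)-F_o(m),\label{eq:diff}
\end{align}
where $F_c$ and $F_o$ are the free energies of $f_c$ and $f_o$.

Both families satisfy (B3), because a function of the observed data is also a function of the complete data.
They satisfy (B1) by the product rule.
Differentiating $\|\sqrt{f}\|_{L^2}^2=1$ shows that every score has mean zero,
so the Fisher information matrices of independent points add.
Those of $f_c$ and $f_o$ are therefore $n_0J_c$ and $n_0J_o$, where
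\begin{align}
\begin{array}{c|cc}
 & J_c & J_o\\ \hline
\text{Model 1} & I_{y|x} & \alpha I_{y|x}\\
\text{Model 2} & I+(1-\alpha)I_x & \alpha I+(1-\alpha)I_x\\
\text{Model 3} & I+I_x & \alpha I+I_x
\end{array}\label{eq:table}
\end{align}
All of these are positive definite by (A1) and (A2).
By Lemma \ref{lem:free}, the two terms in Eq.~\ref{eq:diff} are finite for large $m$,
and their difference tends to $\frac12\ln\det(J_cJ_o^{-1})$.
Substituting $I=I_{xy}-I_x$ gives the three formulas.
{\bf (End of Proof)}

\subsection*{Proof of Lemma \ref{lem:free}}
The assertion is invariant under affine changes of the parameter,
so we assume that $w^*=0$ and that $J$ is the identity matrix of size $d=\dim w$.
Throughout, $m$ is sufficiently large.
For $u\in\mathbb{R}^d$, define
\begin{align*}
\Lambda(u)&=\prod_{i=1}^m\frac{f(z_i|u/\sqrt m)}{f(z_i|0)},&
\varphi_m(u)&=\frac{\varphi(u/\sqrt m)}{\varphi(0)},\\
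S&=\frac{1}{\sqrt m}\sum_{i=1}^ms(z_i),&
G(u)&=e^{u^\top S-|u|^2/2},
\end{align*}
where $\Lambda=\varphi_m=0$ if $u/\sqrt m$ is outside the parameter set.
Note that $E[\Lambda(u)]\le1$ and that $S$ is asymptotically standard normal.
With $Z=\int\Lambda(u)\varphi_m(u)du$, we have $F(m)=\frac d2\ln m-\ln\varphi(0)-E[\ln Z]$.
We must therefore prove that
\begin{align}
E[\ln Z]\to\frac d2\ln(2\pi e).\label{eq:goal}
\end{align}

\medskip\noindent{\it Step 1: The limit at a fixed $u$.}
By (B1),
\begin{align}
E\sqrt{\frac{f(z|w)}{f(z|0)}}
=1-\frac12\Big\|\sqrt{f(\cdot|w)}-\sqrt{f(\cdot|0)}\Big\|_{L^2}^2
=1-\frac{|w|^2}{8}+o(|w|^2).\label{eq:aff}
\end{align}
Put $\xi_i=\sqrt{f(z_i|u/\sqrt m)/f(z_i|0)}-1$.
Again by (B1), $\sqrt m\,\xi_i=\frac12u^\top s(z_i)+r_i$ with $E[r_i^2]\to0$.
Thus the variance of $\sum_i\xi_i-\frac12u^\top S$ tends to zero,
and its mean tends to $-|u|^2/8$ by Eq.~\ref{eq:aff}.
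Since $m^{-1}\sum_ir_i^2\to0$ in mean, the law of large numbers for $(u^\top s)^2$ gives
$\sum_i\xi_i^2\to|u|^2/4$ and $\max_i|\xi_i|\to0$ in probability. Hence
\begin{align*}
\ln\Lambda(u)=2\sum_i\ln(1+\xi_i)=2\sum_i\xi_i-\sum_i\xi_i^2+o_P(1)=\ln G(u)+o_P(1).
\end{align*}
In particular, $\Lambda(u)$ converges in law to a log-normal variable $\Lambda_\infty$ of mean one.
It is uniformly integrable in $m$, because
\begin{align*}
\limsup_{m\to\infty}E[(\Lambda(u)-t)^+]\le1-E[\min(\Lambda_\infty,t)]\to0\qquad(t\to\infty).
\end{align*}

\medskip\noindent{\it Step 2: The weight.}
The function $T_0=s/(1+|s|)$ is bounded.
Factoring $f(\cdot|w)-f(\cdot|0)$ as a difference of squares and using (B1), we obtain
\begin{align*}
E_w[T_0]-E[T_0]=E\bigg[\frac{ss^\top}{1+|s|}\bigg]w+o(|w|).
\end{align*}
The matrix is positive definite.
Thus the norm of the left side is at least a positive multiple of $|w|$ on some ball $|w|\le\varepsilon$.
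We choose $\varepsilon$ so that $\frac12\le\varphi(w)/\varphi(0)\le2$ also holds there.
Append $T_0(z_1)$ to the vector that (B3) provides for this $\varepsilon$, then center and rescale.
The result is a function $T$ of a fixed number $k$ of observations such that, for some $c_0>0$ and all $w$,
\begin{align*}
|T|\le1,\qquad E[T]=0,\qquad |E_w[T]|\ge c_0\min(|w|,\varepsilon).
\end{align*}
Let $T_1,\dots,T_N$ be its values on $N=\lfloor m/k\rfloor$ disjoint groups of observations, and put
\begin{align*}
V=\frac{1}{\sqrt N}\sum_{j=1}^NT_j,\qquad\text{so that}\quad E[|V|^2]\le1.
\end{align*}
Let $w=u/\sqrt m$, and let $v$ be a unit vector with $v^\top E_w[T]=|E_w[T]|$.
A change of measure and the inequality $e^{-t}\le1-t+t^2$ for $|t|\le1$ give
\begin{align*}
E\big[e^{-|V|}\Lambda(u)\big]\le E_w\big[e^{-v^\top V}\big]
\le\bigg(1-\frac{|E_w[T]|}{\sqrt N}+\frac1N\bigg)^N
\le e^{1-c\min(|u|,\varepsilon\sqrt m)},
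\end{align*}
where $c=c_0/\sqrt{2k}$. Consequently,
\begin{align}
E\big[e^{-|V|}\Lambda(u)\big]\varphi_m(u)\le2e^{1-c|u|}+e^{1-c\varepsilon\sqrt m}\varphi_m(u).\label{eq:dom}
\end{align}
The first term on the right is a fixed integrable function.
The integral of the second tends to zero, since $\int\varphi_m(u)du=m^{d/2}/\varphi(0)$.

\medskip\noindent{\it Step 3: Integration over $u$.}
Let $\psi=e^{-|V|-|S|^2}$, so that $\psi\le1$ and $\psi G(u)\le e^{-|u|^2/4}$.
For each $u$, Step 1 shows that $\psi|\Lambda(u)\varphi_m(u)-G(u)|$ is uniformly integrable
and tends to zero in probability. Its mean therefore tends to zero.
This mean is at most the right side of Eq.~\ref{eq:dom} plus $e^{-|u|^2/4}$.
By dominated convergence,
\begin{align*}
E\bigg[\psi\,\Big|Z-\int G(u)du\Big|\bigg]\le\int E\big[\psi\,|\Lambda(u)\varphi_m(u)-G(u)|\big]du\to0.
\end{align*}
Now $1/\psi$ is bounded in probability, and $\int G(u)du=(2\pi)^{d/2}e^{|S|^2/2}$.
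Thus $\ln Z$ converges in law to $\frac d2\ln(2\pi)+\frac12\chi_d^2$,
whose mean is the right side of Eq.~\ref{eq:goal}.

\medskip\noindent{\it Step 4: Convergence of the mean.}
It remains to show that $\ln Z$ is uniformly integrable.
For the upper tail, $\ln t\le\sqrt t$ gives
\begin{align*}
\ln Z\le|V|+\big(e^{-|V|}Z\big)^{1/2}.
\end{align*}
The right side is bounded in $L^2$, by $E[|V|^2]\le1$ and the integral of Eq.~\ref{eq:dom}.

For the lower tail, let $|u|\le1$.
By Eq.~\ref{eq:aff}, $E\sqrt{\Lambda(u)}\ge(1-|u|^2/(2m))^m\ge1-|u|^2/2$,
and so $E[(\sqrt{\Lambda(u)}-1)^2]\le|u|^2$.
For $0<\delta\le1$, let $A_\delta$ be the average of $\sqrt{\Lambda(u)}$ over the ball $|u|\le\delta$,
and let $\kappa$ be the volume of the unit ball.
Jensen's inequality gives both $E[(A_\delta-1)^2]\le\delta^2$ and $Z\ge\frac12\kappa\delta^dA_\delta^2$.
Therefore
\begin{align*}
P\big(Z<\kappa\delta^d/8\big)\le P(A_\delta<1/2)\le4\delta^2.
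\end{align*}
Taking $\delta=e^{-t}$ shows that the lower tail of $\ln Z$ decays exponentially, uniformly in $m$.
This proves Eq.~\ref{eq:goal}.
{\bf (End of Proof)}

\subsection*{Proof of Theorem \ref{th:comp}}
The matrix $II_x^{-1}$ is similar to the positive semidefinite matrix $I_x^{-1/2}II_x^{-1/2}$.
Its nonzero eigenvalues $\sigma_1,\dots,\sigma_r$ are thus positive, and $r\ge1$.
By the chain rule, $I=B^\top I_{y|x}B$ with $B=\partial\bar w/\partial w$ at $w^*$, so $r\le\dim\bar w$.
The function
\begin{align*}
H(\beta)=\sum_{j=1}^r\ln\frac{\sigma_j+\beta}{\alpha\sigma_j+\beta}
\end{align*}
is strictly decreasing on $\beta\ge0$.
Reading the determinants from Eq.~\ref{eq:table}, we find
\begin{align*}
\ln\det K_3=H(1)<\ln\det K_2=H(1-\alpha)<H(0)\le\dim\bar w\,\ln\frac1\alpha.
\end{align*}
Theorem \ref{th:main} now gives the assertion.
{\bf (End of Proof)}

\end{document}
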